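# Minimax Regret of Online Linear Control under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a known linear system with adversarial convex costs when the noise has only a bounded $p$th moment. For $p=4$, Ito and Tsuchiya proved that the regret over $T$ rounds is $O(\delta^{-3}\sqrt T(\log T)^3)$ with probability $1-\delta$. We determine the optimal bound for every $p\ge2$, jointly in $T$, $\delta$, the state dimension $n$ and the stability margin $\gamma$. For $T\gtrsim n/\gamma$, it is $\Theta(\gamma^{-5/2}\delta^{-2/p}\sqrt{nT})$ if $p\ge4$ and $\Theta(\gamma^{-3+2/p}n^{1-2/p}(T/\delta)^{2/p})$ if $p<4$. One deterministic controller attains all these rates with no knowledge of the noise law or of $\delta$.

## 1 Introduction

In online control, a controller drives a linear system and pays a convex cost that it sees only after acting. It is compared with the best stabilizing linear feedback in hindsight. Most of the theory assumes a known bound on the disturbances, which excludes systems exposed to rare, large shocks.

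Ito and Tsuchiya (2024) showed that a fourth moment can replace this bound. Their theorem leaves three questions. Is the fourth moment needed? What regret is possible without it? How must the regret depend on the confidence level and on the system? We answer them with matching upper and lower bounds.

**Table 1.** Regret for known systems and convex costs. The noise scale, the cost scale and the conditioning parameter $\kappa$ are fixed, $\gamma$ and $\delta$ are small, and $T\gtrsim n/\gamma$. Here $\bar n$ is the larger of the state and input dimensions.

| Reference | Noise | Regret bound |
|---|---|---|
| Agarwal et al. (2019) | bounded | $O(\sqrt T\,\mathrm{poly}(\log T))$ |
| Kumar et al. (2023) | bounded | $O(\sqrt T)$ |
| Xu (2026) | bounded | $O(\gamma^{-1}\sqrt{nT})$ for fixed Lipschitz constant and recovery cost |
| Ito and Tsuchiya (2024) | fourth moment | $O(\bar n^6\gamma^{-24.5}\delta^{-3}\sqrt T(\log T)^3)$ |
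| **Theorems 1 and 7** | $p$th moment, $p\ge4$ | $\Theta(\gamma^{-5/2}\delta^{-2/p}\sqrt{nT})$ |
| **Theorems 1 and 7** | $p$th moment, $2\le p<4$ | $\Theta(\gamma^{-3+2/p}n^{1-2/p}(T/\delta)^{2/p})$ |
| **Corollary 2, Theorem 8** | independent, $p$th moment | $\Theta(\sqrt T+(T/\delta)^{2/p})$ for fixed $n,\gamma,p$ |
| **Corollary 2** | sub-Gaussian | $O(\gamma^{-5/2}\sqrt{nT}\log(1/\delta))$ |

### 1.1 Contributions

1. We prove a regret bound that holds for every noise sequence (Theorem 1). Under the assumptions of Ito and Tsuchiya, it gives $O(\gamma^{-5/2}\sqrt{nT/\delta})$. It also gives sublinear regret under any moment above two.
2. We show that this bound is optimal in $T$, $\delta$, $n$, $\gamma$ and the scales of the noise and the costs simultaneously (Theorem 7). The remaining gap depends only on $\kappa$. Four moments are necessary for $\sqrt T$ regret, even for symmetric i.i.d. noise (Theorem 8).
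3. Ito and Tsuchiya suggested that an $O(\log(1/\delta))$ overhead is impossible under unbounded noise, including sub-Gaussian noise. For general convex costs, we confirm this under finite-moment assumptions and disprove it for sub-Gaussian noise.

### 1.2 Related Work

Agarwal et al. (2019) introduced disturbance-action policies for online control with bounded disturbances. Kumar et al. (2023) removed the logarithmic factors, and we use their exponentially weighted norm. Mhaisen and Iosifidis (2023) obtained bounds that adapt to the observed gradients.

The closest bounded-noise result is that of Xu (2026), who treats the controller as tracking a learned reference trajectory. We use that viewpoint, along with Xu's observation that changes of reference create errors only in the reachable subspace. Our costs have Lipschitz constant of order $1/\gamma$ on the relevant region, so Xu's rate corresponds to ours when recovery is fast. We do not claim a new upper bound for bounded noise. Xu leaves the sharp dependence on dimension and recovery open, and Theorem 7 determines both in our model. The parameterization by closed-loop responses comes from system level synthesis (Anderson et al., 2019).

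For unbounded noise, our starting point is Ito and Tsuchiya (2024). The first version of their paper needs only two moments, but it compares expected costs and computes expectations under the noise law. It therefore does not conflict with our lower bounds.

In online optimization without dynamics, Liu (2026) and Aggarwal (2026) obtain optimal rates under heavy-tailed gradient noise. Our learning rate combines clipping (cf. Cutkosky, 2019) with a self-tuning recursion in the style of AdaHedge (de Rooij et al., 2014). Dynamics add a difficulty: a step taken while the noise is small may be paid for after a large shock. Lemma 5 handles this.

Our lower bound uses random signs held fixed over blocks, as do Kumar et al. (2023) and, for scalar storage systems, Asgari and Neely (2026). Their linear costs are not admissible here, because our costs must be minimized at the origin.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_{\rm F}$ is the Frobenius norm. We write $[X;U]$ for vertical stacking and $s_+=\max\{s,0\}$.

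## 2 Problem Formulation

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_{\rm u}}$, and $A,B$ are known. Put $z_t=(x_t,u_t)$, and set $w_t=0$ for $t<0$. In round $t=0,\dots,T-1$, the controller picks $u_t$ knowing $x_0,\dots,x_t$ and $c_0,\dots,c_{t-1}$. It then pays $c_t(z_t)$.

**Definition 1** (Cohen et al., 2018). Let $\kappa\ge1$ and $\gamma\in(0,1)$. The set $\mathcal K(\kappa,\gamma)$ of *strongly stable* gains consists of all $K$ for which $A_K:=A-BK=QPQ^{-1}$, with $\|P\|\le1-\gamma$ and $\|K\|,\|Q\|,\|Q^{-1}\|\le\kappa$. ♢

Write $\rho=1-\gamma$ and $\bar\kappa=\sqrt2\kappa^3$. Every such gain satisfies
$$\|A_K^i\|\le\kappa^2\rho^i,\qquad \|[I;-K]\|\le\sqrt2\kappa. \tag{1}$$
Let $z_t^{K}$ be the trajectory of $u_t=-Kx_t$ under the realized noise. The regret is
$$\mathrm{Regret}_T=\sum_{t=0}^{T-1}c_t(z_t)-\inf_{K^*\in\mathcal K(\kappa,\gamma)}\sum_{t=0}^{T-1}c_t(z_t^{K^*}).$$

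**Assumption 1.** Each $c_t$ is convex and differentiable, and $\|\nabla c_t(z)\|\le G\|z\|$ for all $z$. ♢

Ito and Tsuchiya require $\|\nabla_xc_t\|\le G\|x\|$ and $\|\nabla_uc_t\|\le G\|u\|$, which implies Assumption 1. The costs in our lower bounds depend only on $x$, so they also satisfy this stronger condition.

**Assumption 2.** For some $p\ge2$ and $\sigma>0$, $\mathbb E\|w_t\|^p\le\sigma^p$ for all $t$. ♢

The noise need not be independent or centered.

The controller is given one gain $K\in\mathcal K(\kappa,\gamma)$. Let $\mathcal S=\mathrm{im}[B,AB,\dots,A^{n-1}B]$ be the reachable subspace. We call $\gamma_0\in[\gamma,1)$ a *recovery margin* of $K$ if, with $\rho_0=1-\gamma_0$,
$$\|A_K^ie\|\le\kappa^2\rho_0^i\|e\|\qquad(e\in\mathcal S,\ i\ge0). \tag{2}$$
This adds no assumption. By (1), $\gamma_0=\gamma$ is always valid, and that choice gives the setting of Ito and Tsuchiya and of Table 1.

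## 3 Preliminaries

### 3.1 Closed-Loop Responses

Let $T\ge2$ and $H=\lceil2\gamma^{-1}\log(\kappa^2T)\rceil$, so that $\kappa^2\rho^{H/2}\le1/T$. A *response* is a tuple $\Phi=(\Phi^{[i]})_{i=0}^{H-1}$ with $\Phi^{[i]}=[X^{[i]};U^{[i]}]\in\mathbb R^{(n+n_{\rm u})\times n}$. Let $\mathcal P$ be the compact convex set of responses satisfying, for $0\le i<H$,
$$X^{[0]}=I,\quad X^{[i+1]}=AX^{[i]}+BU^{[i]},\quad \|\Phi^{[i]}\|\le\bar\kappa\rho^i,\quad \|X^{[H]}\|\le\kappa^2\rho^H.$$
Here the recursion defines $X^{[H]}$. We use the inner product
$$\langle\Phi,\Psi\rangle_\rho=\frac{\gamma}{\bar\kappa^2}\sum_{i<H}\rho^{-i}\,\mathrm{tr}\big(\Phi^{[i]\top}\Psi^{[i]}\big),$$
with norm $\|\cdot\|_\rho$ and projection $\Pi_{\mathcal P}$. Each block has $n$ columns, so
$$\|\Phi\|_\rho^2\le\gamma n\sum_{i\ge0}\rho^i=n\qquad(\Phi\in\mathcal P). \tag{3}$$

### 3.2 Surrogate Trajectory

Define the surrogate state–input pair and the discounted noise energy by
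$$\hat z_t(\Phi)=(\hat x_t(\Phi),\hat u_t(\Phi))=\sum_{i<H}\Phi^{[i]}w_{t-1-i},\qquad b_t=\frac{\bar\kappa^2}{\gamma}\sum_{i\ge0}\rho^i\|w_{t-1-i}\|^2.$$
Both are known at time $t$, because past noise can be recovered from the states. By Cauchy–Schwarz,
$$\bar\kappa\sum_{i\ge j}\rho^i\|w_{t-1-i}\|\le\rho^{j/2}\sqrt{b_t}\qquad(j\ge0). \tag{4}$$
In particular, $\|\hat z_t(\Phi)\|\le\sqrt{b_t}$ for $\Phi\in\mathcal P$.

## 4 Regret Analysis for General Convex Costs

**Algorithm 1.** Set $\mu=\gamma_0/(6\kappa^3)$, $m=n/\mu$ and $\lambda_0=0$, and choose $\Phi_0\in\mathcal P$. For $t=0,\dots,T-1$:

1. Play $u_t=\hat u_t(\Phi_t)-K(x_t-\hat x_t(\Phi_t))$.
2. Observe $g_t=\nabla c_t(z_t)$. Set $G_t=\max_{s\le t}\|g_s\|/\|z_s\|$ and $\theta_t=b_t/(\lambda_t+b_t)$, with $0/0=0$.
3. Set $\nabla_t^{[i]}=\bar\kappa^2\gamma^{-1}\rho^ig_tw_{t-1-i}^\top$ for $i<H$.
4. Set $\eta_t=\mu/(2G_t(\lambda_t+b_t))$ if $g_t\ne0$, and $\eta_t=0$ otherwise.
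5. Update $\Phi_{t+1}=\Pi_{\mathcal P}(\Phi_t-\eta_t\nabla_t)$ and $\lambda_{t+1}=\lambda_t+\theta_tb_t/m$.

Step 1 is a disturbance-action policy with parameters $U_t^{[i]}+KX_t^{[i]}$. The projection, which we take to be exact, is a semidefinite program in $O(Hn(n+n_{\rm u}))$ variables. The algorithm does not use $G$, $\sigma$, $p$ or $\delta$.

### 4.1 Main Result

Put $\bar p=\min\{p,4\}$ and
$$\mathcal R=\frac{G\sigma^2}{\gamma^2\,\delta^{2/p}}\;\min\Big\{T,\frac n{\gamma_0}\Big\}^{1-2/\bar p}\,T^{2/\bar p}.$$

**Theorem 1.** Let Assumption 1 hold and $T\ge2$.

(i) For all sequences of costs and disturbances, even adaptively chosen ones, Algorithm 1 satisfies
$$\mathrm{Regret}_T\le\frac{30G\kappa^6}{\gamma^2}\inf_{\lambda>0}\left\{\frac{7\kappa^3n}{\gamma_0}\lambda+\sum_{t=0}^{T-1}\frac{\|w_t\|^4}{\lambda+\|w_t\|^2}\right\}. \tag{5}$$
Consequently, for all $q\in[2,4]$ simultaneously,
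$$\mathrm{Regret}_T\le\frac{160G\kappa^{15/2}}{\gamma^2}\Big(\frac n{\gamma_0}\Big)^{1-2/q}\Big(\sum_{t=0}^{T-1}\|w_t\|^q\Big)^{2/q}. \tag{6}$$

(ii) If Assumption 2 also holds, then for every $\delta\in(0,1]$, with probability at least $1-\delta$,
$$\mathrm{Regret}_T\le160\,\kappa^{15/2}\,\mathcal R.$$ ♢

For $p=4$ and $\gamma_0=\gamma$, the last bound is at most $160\kappa^{15/2}G\sigma^2\gamma^{-5/2}\sqrt{nT/\delta}$. Since (5) is deterministic, it also applies to other noise models. The next result is proved in Appendix A.

**Corollary 2.** Let Assumption 1 hold, and put $C_0=G\kappa^{15/2}\gamma^{-2}\sqrt{n/\gamma_0}$. Algorithm 1 has the following guarantees.

(i) If the $w_t$ are independent and satisfy Assumption 2, then $\mathrm{Regret}_T\le400C_0\sigma^2\big(e^{p/8}\sqrt T+(T/\delta)^{2/p}\big)$ with probability at least $1-\delta$.

(ii) If $\mathbb E\|w_t\|^p\le(\sigma\sqrt p)^p$ for all $t$ and all $p\ge2$, then $\mathrm{Regret}_T\le1100C_0\sigma^2\sqrt T\log(e/\delta)$ with probability at least $1-\delta$.

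(iii) If $\{\|w_t\|^2\}_{t\ge0}$ is uniformly integrable, then $\mathbb E[(\mathrm{Regret}_T)_+]=o(T)$. ♢

Fix $K^*\in\mathcal K(\kappa,\gamma)$ and let $\Phi_*^{[i]}=[I;-K^*]A_{K^*}^i$. By convexity,
$$c_t(z_t)-c_t(z_t^{K^*})\le g_t^\top\big(\hat z_t(\Phi_*)-z_t^{K^*}\big)+g_t^\top\big(z_t-\hat z_t(\Phi_t)\big)+g_t^\top\hat z_t(\Phi_t-\Phi_*). \tag{7}$$
We bound the sum over $t$ of each of these terms using the single quantity
$$V:=\sum_{t=0}^{T-1}\theta_tb_t=m\lambda_T.$$

### 4.2 Sufficiency of Truncated Responses

**Lemma 3.** We have $\Phi_*\in\mathcal P$ and $\|\hat z_t(\Phi_*)-z_t^{K^*}\|\le\sqrt{b_t}/T$. ♢

*Proof.* Membership follows from (1). Since $z_t^{K^*}=\sum_{i\ge0}[I;-K^*]A_{K^*}^iw_{t-1-i}$, the inequality follows from (4) with $j=H$. ∎

### 4.3 Difference between Surrogate and Actual Trajectories

**Lemma 4.** Algorithm 1 is well defined, and for every $t<T$,
$$\|z_t-\hat z_t(\Phi_t)\|\le\frac{\sqrt{b_t}}T+\frac{\gamma_0}4\sum_{j=1}^t\rho_0^{j-1}\theta_{t-j}\sqrt{\rho b_{t-j}}, \tag{8}$$
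$$\|z_t\|\le2\sqrt{b_t},\qquad \|\Phi_{t+1}-\Phi_t\|_\rho\le\eta_t\|\nabla_t\|_\rho\le\mu\theta_t. \tag{9}$$ ♢

*Proof.* We use induction, assuming (9) at all earlier times. Let $e_s=x_s-\hat x_s(\Phi_s)$ and $\Delta_s=\Phi_{s+1}-\Phi_s$. For $\Phi\in\mathcal P$, the linear constraints give
$$A\hat x_s(\Phi)+B\hat u_s(\Phi)+w_s=\hat x_{s+1}(\Phi)+X^{[H]}w_{s-H}.$$
Hence $e_{s+1}=A_Ke_s+X_s^{[H]}w_{s-H}-\hat x_{s+1}(\Delta_s)$, with $e_0=0$. It follows that
$$z_t-\hat z_t(\Phi_t)=[I;-K]\sum_{j=1}^tA_K^{j-1}\Big(X_{t-j}^{[H]}w_{t-j-H}-\hat x_{t-j+1}(\Delta_{t-j})\Big).$$
By (1) and (4), the terms containing $X^{[H]}$ contribute at most
$$\kappa^2\bar\kappa\sum_{i\ge H}\rho^i\|w_{t-1-i}\|\le\sqrt{b_t}/T.$$

The state part of $\Delta_s^{[0]}$ is zero. By the recursion defining $\mathcal P$, the state part of every $\Delta_s^{[i]}$ therefore has its columns in $\mathcal S$. Thus $\hat x_{s+1}(\Delta_s)\in\mathcal S$. By Cauchy–Schwarz and the induction hypothesis,
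$$\|\hat x_{s+1}(\Delta_s)\|\le\sum_{i=1}^{H-1}\|\Delta_s^{[i]}\|_{\rm F}\|w_{s-i}\|\le\|\Delta_s\|_\rho\sqrt{\rho b_s}\le\mu\theta_s\sqrt{\rho b_s}.$$
Now (2) and $\bar\kappa\mu\le\gamma_0/4$ give (8).

Since $b_t\ge\rho^jb_{t-j}$ and $\rho_0\le\rho$, we have $\rho b_{t-j}\le\rho_0^{-(j-1)}b_t$. The second term of (8) is therefore at most
$$\frac{\gamma_0\sqrt{b_t}}{4(1-\sqrt{\rho_0})}\le\frac{\sqrt{b_t}}2.$$
So $\|z_t\|\le(1+1/T+1/2)\sqrt{b_t}\le2\sqrt{b_t}$.

If $g_t\ne0$, then $z_t\ne0$. In that case $G_t>0$ and $b_t>0$, so $\eta_t$ is defined. Finally, $\|\nabla_t\|_\rho\le\|g_t\|\sqrt{b_t}\le2G_tb_t$. Projection is nonexpansive, so (9) follows. ∎

### 4.4 Bound by Online Gradient Descent with a Self-Tuned Threshold

For $\lambda>0$ and $a\ge0$, let
$$\phi_\lambda(a)=\frac{a^2}{\lambda+a}=a-\lambda+\frac{\lambda^2}{\lambda+a}.$$
This function is convex in $a$, and $a\le\lambda+\phi_\lambda(a)$. Part (ii) of the next lemma compares the adaptive threshold with the best fixed one. Part (iii) controls the interaction of a step with later noise, uniformly in the lag.

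**Lemma 5.** The following hold.

(i) $b_t\le V$ for all $t<T$.

(ii) $V\le(m+1)\lambda+\sum_{t<T}\phi_\lambda(b_t)$ for all $\lambda>0$.

(iii) $\sum_{t=j}^{T-1}\theta_{t-j}\sqrt{b_{t-j}b_t}\le3V$ for all $j\ge1$. ♢

*Proof.* (i) As $m\ge1$, we have $b_t=\theta_tb_t+\theta_t\lambda_t\le\theta_tb_t+m\lambda_t=m\lambda_{t+1}\le V$.

(ii) The claim is immediate if $\lambda_T\le\lambda$. Otherwise, let $t_*<T$ be the last index with $\lambda_{t_*}\le\lambda$. Then
$$V\le m\lambda_{t_*}+b_{t_*}+\sum_{t>t_*}\theta_tb_t\le m\lambda+\lambda+\phi_\lambda(b_{t_*})+\sum_{t>t_*}\phi_\lambda(b_t).$$

(iii) Let $\Lambda=\lambda_T$ and $s=t-j$. Only terms with $b_s>0$ matter. For these, $0<\lambda_{s+1}\le\min\{\Lambda,\lambda_s+b_s\}$.

If $b_t\ge\Lambda$, then $\theta_t\ge1/2$, and so
$$\theta_s\sqrt{b_sb_t}\le\tfrac12\theta_s^2b_s+\tfrac12b_t\le\tfrac12\theta_sb_s+\theta_tb_t.$$
If $b_t<\Lambda$, then $\theta_tb_t\ge b_t^2/(2\Lambda)$. Young's inequality with exponents $4/3$ and $4$ gives
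$$\theta_s\sqrt{b_sb_t}\le\tfrac34\theta_s^{4/3}b_s^{2/3}\Lambda^{1/3}+\frac{b_t^2}{4\Lambda}\le\tfrac34\theta_sb_s\Big(\frac{\Lambda}{\lambda_s+b_s}\Big)^{1/3}+\tfrac12\theta_tb_t.$$
In both cases, the term is at most $\frac34m(\lambda_{s+1}-\lambda_s)(\Lambda/\lambda_{s+1})^{1/3}+\theta_tb_t$. The sum is therefore at most
$$\tfrac34m\Lambda^{1/3}\int_0^\Lambda\lambda^{-1/3}\,d\lambda+V=\tfrac{17}8V.$$ ∎

**Lemma 6.** $\sum_{t<T}g_t^\top\hat z_t(\Phi_t-\Phi_*)\le9GV$. ♢

*Proof.* Let $\ell_t=g_t^\top\hat z_t(\Phi_t-\Phi_*)=\langle\nabla_t,\Phi_t-\Phi_*\rangle_\rho$. Let $D_t=\|\Phi_t-\Phi_*\|_\rho^2$, which is at most $4n$ by (3). Nonexpansiveness of the projection and (9) give
$$2\eta_t\ell_t\le D_t-D_{t+1}+\mu^2\theta_t^2.$$
Multiply by $G_t\lambda_t/\mu$, and use $G_t\le G$ and $\lambda_t\theta_t\le b_t$:
$$(1-\theta_t)\ell_t\le\frac{G_t\lambda_t}\mu(D_t-D_{t+1})+G\mu\theta_tb_t.$$
This also holds if $g_t=0$, since then $\ell_t=0$ and $D_{t+1}=D_t$. The weights $G_t\lambda_t$ are nondecreasing, so summation by parts yields
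$$\sum_t(1-\theta_t)\ell_t\le4nG\lambda_T/\mu+G\mu V\le5GV.$$
By (4) and (9), we also have $\ell_t\le2G\sqrt{b_t}\cdot2\sqrt{b_t}$. Hence $\sum_t\theta_t\ell_t\le4GV$. ∎

The last step has no dimension factor. This is why the exponent of $n$ in (6) falls below $1/2$ when $q<4$.

### 4.5 Proof of Theorem 1

Sum (7) over $t$, and use $\|g_t\|\le2G\sqrt{b_t}$ with Lemmas 3, 4 and 6:
$$\sum_t\big(c_t(z_t)-c_t(z_t^{K^*})\big)\le\frac{4G}T\sum_tb_t+\frac{G\gamma_0}2\sum_{j\ge1}\rho_0^{j-1}\sum_{t=j}^{T-1}\theta_{t-j}\sqrt{b_{t-j}b_t}+9GV.$$
By Lemma 5(i) and (iii), the right side is at most $(4+\frac32+9)GV\le15GV$. This bound does not depend on $K^*$.

Let $\beta=2\kappa^6/\gamma^2$, so that $b_t=\beta\sum_i\gamma\rho^i\|w_{t-1-i}\|^2$. The weights $\gamma\rho^i$ sum to one. Jensen's inequality and $\phi_{\beta\lambda}(\beta a)=\beta\phi_\lambda(a)$ give
$$\sum_{t<T}\phi_{\beta\lambda}(b_t)\le\beta\sum_{t<T}\phi_\lambda(\|w_t\|^2).$$
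Apply Lemma 5(ii) at $\beta\lambda$. Since $m+1\le m':=7\kappa^3n/\gamma_0$, this proves (5).

For $q\in[2,4]$, we have $\phi_\lambda(a)\le a\min\{1,a/\lambda\}\le a^{q/2}\lambda^{1-q/2}$. Put $S_q=\sum_{t<T}\|w_t\|^q$ and choose $\lambda=(S_q/m')^{2/q}$, or let $\lambda\downarrow0$ if $S_q=0$. The infimum in (5) is then at most $2(m')^{1-2/q}S_q^{2/q}$. As $60\sqrt7<160$, (6) follows.

For (ii), let $q\in\{2,\bar p\}$. Minkowski's inequality gives $\mathbb E[S_q^{p/q}]\le T^{p/q}\sigma^p$. By Markov's inequality, $S_q^{2/q}\le\sigma^2T^{2/q}\delta^{-2/p}$ with probability at least $1-\delta$. Use (6) with $q=\bar p$ if $T\ge n/\gamma_0$, and with $q=2$ otherwise. ∎

## 5 Regret Lower Bounds

In this section, controllers may be randomized and nonlinear, may use unbounded inputs, and may know the entire noise sequence in advance.

**Theorem 7.** Let $n\ge3$, $n_{\rm u}\ge\lfloor n/3\rfloor$, $\kappa\ge2$ and $0<\gamma\le\gamma_0\le1/4$. There is a system in which $K=0$ belongs to $\mathcal K(\kappa,\gamma)$ and has recovery margin $\gamma_0$, with the following property. Let $G,\sigma>0$, $p\ge2$ and $0<\delta\le10^{-4}$. Suppose that either

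(a) $\gamma_0=\gamma$ and $T\ge9/\gamma$, or

(b) $p\ge4$ and $T\ge9n/\gamma$.

Then there is a noise process satisfying Assumption 2 such that, for every controller, some deterministic costs satisfying Assumption 1 give
$$\mathbb P\big(\mathrm{Regret}_T\ge10^{-9}\,\mathcal R\big)>\delta.$$ ♢

Case (a) is the setting of Ito and Tsuchiya. The hard noise there is dependent over time. The next theorem shows that the role of the fourth moment does not rely on this dependence.

**Theorem 8.** Let $\kappa\ge1$, $\gamma\le1/4$ and $T\ge3$. There is a system with $n=3$ and $n_{\rm u}=1$ for which the following hold.

(i) For every noise sequence of the form $w_t=(\omega_t,0,0)$, there are random costs satisfying Assumption 1 such that every controller has
$$\mathbb P\Big(\mathrm{Regret}_T\ge\frac G{96}\Big(\sum_{t=0}^{T-3}\omega_t^4\Big)^{1/2}\Big)\ge\frac1{50}.$$
The cost $c_{t+2}$ depends only on $\omega_t$ and an independent random sign.

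(ii) For $p\ge2$ and $0<\delta\le1/200$, there is symmetric i.i.d. noise satisfying Assumption 2 such that, for every controller, some deterministic costs satisfying Assumption 1 give
$$\mathbb P\big(\mathrm{Regret}_T\ge10^{-5}G\sigma^2\max\{\sqrt T,(T/\delta)^{2/p}\}\big)>\delta.$$ ♢

Part (ii) matches Corollary 2(i). Part (i) applies to each individual noise law. If the $\omega_t$ are i.i.d. with infinite fourth moment, then $T^{-1}\sum_t\omega_t^4\to\infty$ almost surely. So on this system, when costs may depend on past noise, $O(\sqrt T)$ regret in probability is attainable if and only if $\mathbb E\omega_0^4<\infty$.

The two theorems are proved in Appendices B and C. Both reduce control to the following game.

**Lemma 9.** Let $\epsilon_1,\dots,\epsilon_L$ be independent uniform signs, and let $\xi_l$ be any real function of $\epsilon_1,\dots,\epsilon_{l-1}$. Let $s_l,\nu_l\ge0$ be constants with $s_l\le C\nu_l$. Let $I_1,\dots,I_d$ partition the indices, and put $\Sigma=\sum_j(\sum_{l\in I_j}\nu_l^2)^{1/2}$. With probability at least $1/(8(C+1)^2)$,
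$$\sum_l(s_l+\epsilon_l\xi_l)_+-\min_{k\in\{\pm1\}^d}\sum_j\sum_{l\in I_j}(s_l+\epsilon_lk_j\nu_l)\ge\frac\Sigma3.$$ ♢

*Proof.* We may assume $\Sigma>0$. Let $\tilde\xi_l$ be the projection of $\xi_l$ onto $[-s_l,s_l]$. Then $(s_l+\epsilon_l\xi_l)_+\ge s_l+\epsilon_l\tilde\xi_l$, so the left side is at least
$$Z=\sum_l\epsilon_l\tilde\xi_l+\sum_j\Big|\sum_{l\in I_j}\epsilon_l\nu_l\Big|.$$
The first sum is a martingale with mean zero and $L^2$ norm at most $C\Sigma$. The second has $L^2$ norm at most $\Sigma$. Khintchine's inequality, $\mathbb E|\sum_l\epsilon_la_l|\ge(\frac12\sum_la_l^2)^{1/2}$ (Szarek, 1976), gives $\mathbb EZ\ge\Sigma/\sqrt2$. By Cauchy–Schwarz,
$$\mathbb EZ\le\tfrac12\mathbb EZ+(C+1)\Sigma\;\mathbb P\big(Z\ge\tfrac12\mathbb EZ\big)^{1/2}.$$
The claim follows because $\frac12\mathbb EZ\ge\Sigma/3$. ∎

**Remark 1.** Taking $\pi=1$ in case (b) of Appendix B gives deterministic noise of norm at most $W$, and costs that are globally Lipschitz with constant $L_c=GW/\gamma$. The regret is then $\Omega(L_cW\gamma^{-1}\sqrt{nT/\gamma_0})$ with constant probability. Thus the square roots of the dimension and of the recovery time are unavoidable for bounded noise too. ♢

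## 6 Conclusion

For general convex costs, we have determined the minimax high-probability regret under every moment assumption $p\ge2$, and one controller attains it for all $p$. Some questions remain. Our bounds differ by a factor of order $\kappa^{15/2}$. The sharp dependence on $n$ and $\gamma$ uses about $n/3$ inputs and persistent noise, so better rates may hold with few inputs or with centered independent noise. We have not addressed faster rates for strongly convex costs.

## Appendix A: Proof of Corollary 2

(i) For $p\le4$, use Theorem 1(ii). For $p>4$, we use the standard truncation argument of Fuk and Nagaev. Set
$$r=p/4,\quad Y_t=\|w_t\|^4/\sigma^4,\quad \delta'=\delta/3,\quad \Gamma=(T/\delta')^{1/r},\quad s=\log(1/\delta')/\Gamma.$$
Then $\mathbb EY_t^r\le1$, $\mathbb EY_t\le1$ and $\mathbb P(\max_{t<T}Y_t>\Gamma)\le\delta'$.

Let $y\in[0,\Gamma]$. If $sy\le r$, then $e^{sy}\le1+e^rsy$. Otherwise $e^{sy}\le y^re^{s\Gamma}\Gamma^{-r}=y^r/T$, because $e^{sy}y^{-r}$ increases on $[r/s,\infty)$. So $Y_t'=Y_t\mathbf 1_{Y_t\le\Gamma}$ satisfies $\mathbb Ee^{sY_t'}\le1+e^rs+1/T$. By independence,
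$$\mathbb P\Big(\sum_tY_t'>e^rT+2\Gamma\Big)\le e^{1-2s\Gamma}\le\delta'.$$
Thus $\sum_tY_t\le e^rT+2\Gamma$ with probability at least $1-\delta$. Apply (6) with $q=4$, using $\sqrt{2\Gamma}\le\sqrt6\,(T/\delta)^{2/p}$.

(ii) Apply Theorem 1(ii) with $p=4\log(e/\delta)$ and scale $\sigma\sqrt p$. Then $\delta^{-2/p}\le\sqrt e$, and $640\sqrt e<1100$.

(iii) For every $M>0$, $\phi_\lambda(a)\le M^2/\lambda+a\mathbf 1_{a>M}$. Hence $\sup_t\mathbb E\phi_\lambda(\|w_t\|^2)\to0$ as $\lambda\to\infty$. Take $\lambda=\sqrt T$ in (5). ∎

## Appendix B: Proof of Theorem 7

**System.** Let $\alpha=1-2\gamma$ and $\alpha_0=1-2\gamma_0$. The system has $\lfloor n/3\rfloor$ decoupled *cells*. Each has state $(y,r,v)$, one input $u$ and scalar noise $\omega$:
$$y_{t+1}=\alpha y_t+\omega_t,\qquad r_{t+1}=u_t,\qquad v_{t+1}=\alpha_0v_t+\tfrac{\gamma_0}2r_t.$$
All other entries of $A$, $B$ and $w_t$ are zero.

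The open-loop matrix $A_0$ of a cell is block diagonal, and its $(r,v)$ block has norm at most $1-\frac32\gamma_0$. So $\|A_0\|\le1-\frac32\gamma$. The reachable subspace is spanned by the $r$ and $v$ coordinates. Hence $K=0$ has the stated properties.

**Comparators.** For $k\in\{\pm1\}$, apply $u=k\alpha y$ in a cell. In the coordinates $(y,\,r-ky,\,v-ky/4)$, the closed-loop matrix is $A_0$ with $k\gamma/2$ added to its $(3,1)$ entry. Its norm is at most $1-\gamma$. The coordinate change and its inverse have norm at most $2$, because
$$y^2+(r\pm y)^2+(v\pm y/4)^2\le4(y^2+r^2+v^2).$$
Every choice of one sign per cell therefore gives a gain in $\mathcal K(2,\gamma)\subseteq\mathcal K(\kappa,\gamma)$.

Fix $W>0$, to be chosen below, and put
$$Y=\frac W{2\gamma},\qquad \tau=\lceil1/\gamma\rceil\le\frac5{4\gamma},\qquad \tau_0=\lceil1/\gamma_0\rceil\le\frac5{4\gamma_0}.$$
If $\omega_t\in\{0,W\}$ for all $t$, a comparator's cell satisfies
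$$0\le y_t\le Y,\qquad 0\le kr_t\le Y,\qquad 0\le kv_t\le Y/4, \tag{10}$$
and $kv_t$ does not depend on $k$. Under constant noise $W$, its equilibrium is $(Y,k\alpha Y,k\alpha Y/4)$. All these states have norm at most $\frac32Y$. By (1) and $4e^{-6}\cdot\frac32<\frac1{64}$, we obtain two facts.

* (F1) Starting from rest, after at least $6\tau$ rounds of noise $W$, we have $y_t\ge3Y/4$ and $kv_t\ge Y/8-Y/64\ge Y/10$.
* (F2) After at least $6\tau$ rounds of zero noise, the cell's state has norm at most $Y/64$.

**Noise.** Take positive integers $d\le\lfloor n/3\rfloor$, $N$ and $E$ with
$$dE(6\tau+N\tau_0)\le T. \tag{11}$$
Divide time into $E$ *episodes*, each containing one *phase* for each of the cells $1,\dots,d$. A phase has $6\tau$ warm-up rounds followed by $N$ *blocks* of $\tau_0$ rounds.

Let $\pi=10^4\delta$ and $W=\sigma(E/\pi)^{1/p}$. With probability $\pi$, one uniformly chosen episode is *active*, and otherwise none is. In the active episode, each of the $d$ cells receives noise $W$ throughout its own phase. All other noise is zero. Then $\mathbb E\|w_t\|^p\le W^p\pi/E=\sigma^p$.

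**Costs.** The cost is zero outside the blocks. Define
$$\psi(s)=\int_0^s\min\{2(s'-Y/4)_+,\,Y/2\}\,ds'.$$
This function is convex and continuously differentiable. It vanishes for $s\le Y/4$ and satisfies $|\psi'(s)|\le|s|$. Moreover,
$$\psi(s)\ge\tfrac Y2\big(s-\tfrac{3Y}8\big)_+,\quad\text{with equality for }s\ge Y/2. \tag{12}$$

Give each block $l$ an independent uniform sign $\epsilon_l$, and let $t_l$ be its first round. For $0\le i<\tau_0$, in the coordinates of the block's cell, set
$$h_i(r,v)=(\tau_0-i)v-(\tau_0-i-1)\big(\alpha_0v+\tfrac{\gamma_0}2r\big),\qquad c_{t_l+i}(x,u)=\frac G2\,\psi\Big(y+\frac{\epsilon_l}5h_i(r,v)\Big).$$
The coefficient of $v$ in $h_i$ is $1+2\gamma_0(\tau_0-i-1)\in[1,3]$. The coefficient of $r$ has absolute value at most $1/2$. The argument of $\psi$ is thus $\zeta^\top x$ with $\|\zeta\|^2\le2$, so Assumption 1 holds.

Along any trajectory, whatever the inputs, the $h_i$ telescope:
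$$\sum_{i=0}^{\tau_0-1}h_i(r_{t_l+i},v_{t_l+i})=\sum_{i=0}^{\tau_0-1}\big[(\tau_0-i)v_{t_l+i}-(\tau_0-i-1)v_{t_l+i+1}\big]=\tau_0v_{t_l}. \tag{13}$$
The controller therefore cannot change this sum after it learns $\epsilon_l$.

**Regret.** Condition on a particular episode being active, on the controller's random seed, and on the signs outside that episode. Outside the episode, the controller pays a nonnegative cost. The comparators pay zero there: their state is zero before the episode, and (F2) applies in every later block.

Consider a block $l$ of the active episode, in cell $j$. The inputs do not affect $y$, so
$$s_l=\frac5{\tau_0}\sum_{i<\tau_0}\big(y_{t_l+i}-\tfrac{3Y}8\big)\in\big[0,\tfrac{25}8Y\big]$$
is a constant. By (12) and (13), the controller's cost on the block is at least
$$\frac{GY\tau_0}{20}\,(s_l+\epsilon_lv_{t_l})_+,$$
and $v_{t_l}$ depends only on earlier signs.

For a comparator, (10) gives $|h_i|/5\le Y/4$. With (F1), the argument of $\psi$ is then at least $Y/2$. Its cost on the block is therefore exactly
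$$\frac{GY\tau_0}{20}\,(s_l+\epsilon_lk_j\nu_l),$$
where $k_j\nu_l$ is its value of $v$ at time $t_l$, and $\nu_l\ge Y/10$ is a constant.

Apply Lemma 9 with $C=32$ and $\Sigma\ge d\sqrt N\,Y/10$. With conditional probability at least $1/8712$,
$$\mathrm{Regret}_T\ge\frac{GY^2\tau_0\,d\sqrt N}{600}\ge\frac{G\sigma^2}{2.4\cdot10^7\,\gamma^2\delta^{2/p}}\cdot\frac{d\sqrt N\,E^{2/p}}{\gamma_0}. \tag{14}$$
Here we used $W^2\ge10^{-4}\sigma^2(E/\delta)^{2/p}$. The unconditional probability is at least $\pi/8712>\delta$. By averaging, it exceeds $\delta$ for some fixed choice of all the signs.

**Parameters in case (a).** Here $\tau_0=\tau$. Let $J=\lfloor T/(7\tau)\rfloor$. Then $J\ge1$, and hence $J\ge\gamma T/18$. Let $d=\min\{\lfloor n/3\rfloor,J\}\ge\min\{n,\gamma T\}/18$.

Take $(N,E)=(\lfloor J/d\rfloor,1)$ if $p\ge4$, and $(N,E)=(1,\lfloor J/d\rfloor)$ if $p<4$. Then (11) holds, and
$$\frac{d\sqrt N\,E^{2/p}}{\gamma}\ge\frac{d^{1-2/\bar p}J^{2/\bar p}}{2\gamma}\ge\frac1{36}\min\Big\{T,\frac n\gamma\Big\}^{1-2/\bar p}T^{2/\bar p}.$$

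**Parameters in case (b).** Take $d=\lfloor n/3\rfloor\ge n/5$, $E=1$ and $N=\lfloor T/(2d\tau_0)\rfloor\ge1$. Since $6\tau d\le T/2$, condition (11) holds. Also $N\ge\gamma_0T/(5d)$, so
$$d\sqrt N/\gamma_0\ge\tfrac15\sqrt{nT/\gamma_0}.$$

In both cases, the right side of (14) is at least $10^{-9}\mathcal R$. ∎

## Appendix C: Proof of Theorem 8

Take the state $(y,y',r)$ with
$$y_{t+1}=\omega_t,\qquad y'_{t+1}=y_t/2,\qquad r_{t+1}=u_t.$$
For $k\in\{\pm1\}$, the feedback $u=ky/4$ has a closed-loop matrix of norm $\sqrt5/4<3/4$. Its gain thus lies in $\mathcal K(1,\gamma)$.

Let $\chi_a(s)=\max_{|\xi|\le a}(\xi s-\xi^2/2)$ be the Huber function. It is convex and differentiable, with $|\chi_a'(s)|\le|s|$.

(i) Let the $\epsilon_t$ be independent uniform signs. Set $c_0=c_1=0$ and
$$c_{t+2}(x,u)=\frac G2\,\chi_{|\omega_t|/4}(y'+\epsilon_tr).$$
These costs satisfy Assumption 1. Every trajectory has $y'_{t+2}=\omega_t/2$. Choosing $\xi=0$ or $\xi=\omega_t/4$ in the maximum gives
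$$c_{t+2}(z_{t+2})\ge\frac G2\Big(\frac{3\omega_t^2}{32}+\epsilon_t\frac{\omega_tr_{t+2}}4\Big)_+, \tag{15}$$
and $r_{t+2}$ is fixed before $\epsilon_t$ is revealed.

A comparator has $r_{t+2}=k\omega_t/4$. For it the maximum is attained at $\xi=\omega_t/4$, so it pays exactly $\frac G2(3\omega_t^2/32+\epsilon_tk\omega_t^2/16)$. Condition on the controller's seed, and apply Lemma 9 with $d=1$, $\nu_t=\omega_t^2/16$ and $C=3/2$.

(ii) Let the $\omega_t$ be i.i.d., equal to $\pm W$ with probability $\pi/2$ each and to $0$ otherwise, where $W=\sigma\pi^{-1/p}$. Use the costs of (i) with the fixed threshold $W/4$, so that they do not depend on the noise.

When $\omega_t=0$, the comparators pay zero and the controller pays a nonnegative amount. So (15) and the formula for the comparators' cost remain valid, and the conclusion of (i) holds conditionally on the noise.

With $\pi=1$, the regret is at least $G\sigma^2\sqrt{T/3}/96$ with probability at least $1/50>\delta$.

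With $\pi=200\delta/(T-2)$, some $\omega_t$ with $t\le T-3$ is nonzero with probability at least $1-e^{-200\delta}\ge100\delta$. With probability at least $2\delta$, the regret is then at least
$$GW^2/96\ge G\sigma^2(T/\delta)^{2/p}/57600.$$
Choose the value of $\pi$ that gives the larger bound, and fix the signs by averaging. ∎
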